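\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\LADS}{\textsc{LADS}}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\Dal}{\Delta_{\mathrm{align}}}

\title{A Short Proof of the Generalization Bound for\\
Lossless Anti-Distillation Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless Anti-Distillation Sampling (\LADS{}) reuses generation noise across
accounts, so a distiller who pools many accounts trains on dependent data.
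Diao et al.\ bound the resulting generalization gap for i.i.d.\ queries, a
Lipschitz teacher, and a bounded Lipschitz loss. Their bound depends on how
often each seed is used, and their main theorem is the balanced case of equal
use. Their proof moves every query to a bucket center and passes through three
auxiliary risks. We give a shorter proof under the same assumptions. Given
only the bucket labels of the queries, the true empirical risk is already a sum
of independent blocks, one per seed, and the classical Rademacher argument
applies to it directly. This yields the main theorem and its weighted form,
with the alignment term divided by the square root of the number of buckets.
The Lipschitz assumptions are used once, and can be dropped if complexity is
measured on task queries instead of centers. An example shows that the
balanced form fails if balance is omitted.
\end{abstract}

\tableofcontents

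\section{Introduction}
A distiller can evade per-account limits by spreading its queries over many
accounts. The \LADS{} defense of \citet{diao2026} answers this by choosing each
random seed from the query's semantic bucket and the number of times the
account has visited that bucket. No account sees a seed twice. Yet $K$
accounts that each send $T$ queries into $N$ buckets see at most $NT$ seeds in
total. The main theorem of \citet[Theorem~2]{diao2026} is a uniform convergence
bound in which $NT$ takes the place of the sample size $KT$.

The original proof conditions on the queries and builds a second data set,
with one response per seed, generated at the bucket center. It connects the
empirical risk $L$ to the population risk $\cE$ through the chain
\[
L\;\longrightarrow\;\widetilde L\;\longrightarrow\;\widetilde{\cE}
\;\longrightarrow\;\cE^{\mathrm{ctr}}\;\longrightarrow\;\cE .
\]
The three middle risks are defined at the centers. One approximation argument
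is needed to move there, and another to move back.

In this paper, we condition on less: we reveal the bucket of each query and
leave the query itself random. This is enough to determine which requests share
a seed. The randomness that remains averages the loss over each bucket with the
correct distribution, so the chain becomes
\[
L\;\longrightarrow\;\E[L\mid\text{bucket labels}]\;\longrightarrow\;\cE .
\]
Both differences have mean zero, and no second data set is constructed.

\medskip\noindent\textbf{A Short Proof of the Guarantee.}
For i.i.d.\ queries, a Lipschitz teacher, and a bounded Lipschitz loss,
Theorem~\ref{thm:main} gives the weighted bound and hence, for balanced
weights, the main theorem of Diao et al. The alignment term improves by a
factor $\sqrt N$, and the other terms are unchanged. The whole proof is
Appendix~\ref{app:main}. Its only cited ingredient is McDiarmid's inequality.

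\medskip\noindent\textbf{The Role of the Assumptions.}
The Lipschitz term, which the original analysis treats as a bias, turns out to
be only the cost of measuring Rademacher complexity at the centers. It
disappears, along with the Lipschitz assumptions, when complexity is measured
on task queries (Corollary~\ref{cor:free}). In contrast, balance cannot be
omitted from the $NT$ form of the bound (Appendix~\ref{app:examples}).

\section{Related Work}
\noindent\textbf{Anti-distillation.}
\citet{savani2025} change the teacher's token distribution to make its outputs
less useful for training. \citet{ghazi2026} relate the possibility of
preventing distillation to the computational hardness of learning. The closest
work is \citet{diao2026}, from which we take the sampling scheme, the grouping
of requests by seed, the weighted complexity, and the bound to be proved.
Theirs is the only earlier proof of this bound that we know of.

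\medskip\noindent\textbf{Generalization by partitioning.}
\citet{xu2012} analyze robust algorithms on i.i.d.\ data by partitioning the
sample space. They split the gap at the frequency-weighted average of the
conditional risks, and control the frequencies by the
Bretagnolle--Huber--Carol inequality \citep[Proposition~A.6.6]{vdv1996}. Our
intermediate risk is theirs, and our Step~3 is the usual proof of that
inequality. They bound the remaining term by robustness. We bound it by
independence across seeds.

\medskip\noindent\textbf{Uniform convergence for dependent data.}
Combining symmetrization with McDiarmid's inequality is classical
\citep{bartlett2002}, and Diao et al.\ use it too. Treating a group of
dependent observations as one coordinate is also standard
\citep{zhang2019,zhang2022}. Appendix~\ref{app:ext} writes a dependent sum as
an average of independent sums, an idea of \citet{hoeffding1963} developed by
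\citet{janson2004} and \citet{usunier2005}. Our contribution is the choice of
conditioning that lets these tools act on the \LADS{} data as collected.

\section{Method}
We first fix the model, then explain the idea for one bucket, and finally state
the general result.

\subsection{Problem Definition and Notations}\label{sec:setup}
\noindent\textbf{Definition of the sampling process.}
Each of $K$ accounts sends $T$ queries. Put $n=KT$. The queries
$q_1,\dots,q_n$ are i.i.d.\ from a task distribution $P$, as in
\citet[Appendix~E.6]{diao2026}. A fixed map $h$ sends each task query to one of
$N$ buckets. Bucket $j$ has mass $\mu_j$ and conditional query law $P_j$
(arbitrary if $\mu_j=0$).

Request $m$ has \emph{label} $J_m=h(q_m)$. It belongs to the \emph{cell}
$I_{j,s}$ if it is its account's $s$-th request with label $j$. Every request
$m\in I_{j,s}$ receives the response $G(q_m,\epsilon_{j,s})$, where $G$ is the
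teacher. As in the original analysis, the seeded generator is ideal: the noises
$\epsilon_{j,s}$, $(j,s)\in[N]\times[T]$, are i.i.d.\ and independent of the
queries.

\medskip\noindent\textbf{Definition of the risks.}
The student has parameter $\theta\in\Theta$ and loss
$\ell(\theta;q,x)\in[0,B]$. Let $f(q,\epsilon)$ denote the function
$\theta\mapsto\ell(\theta;q,G(q,\epsilon))$, and let
$\|g\|=\sup_\theta|g(\theta)|$. Such suprema are assumed measurable. The
empirical and population risks are the functions
\[
L=\frac1n\sum_{j,s}\sum_{m\in I_{j,s}}f(q_m,\epsilon_{j,s}),
\qquad
\cE=\E_{q\sim P,\,\epsilon}\,f(q,\epsilon).
\]

\noindent\textbf{Lipschitz assumptions.}
Every task query $q$ lies within distance $R$ of its bucket's center
$c_{h(q)}$. The teacher is $L_G$-Lipschitz in $q$, and the loss is
$L_\ell$-Lipschitz in $(q,x)$ for the sum of the two metrics. Consequently,
\begin{equation}\label{eq:lip}
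\|f(q,\epsilon)-f(c_{h(q)},\epsilon)\|\le L_\ell(1+L_G)R .
\end{equation}

\noindent\textbf{Definition of the weights and complexity.}
Following Diao et al., set
\begin{equation}\label{eq:defs}
w_{j,s}=\frac{|I_{j,s}|}{n},\qquad
\neff=\Big(\sum_{j,s}w_{j,s}^2\Big)^{-1},\qquad
\Rad_w=\E_{\sigma,\epsilon}\Big\|\sum_{j,s}\sigma_{j,s}w_{j,s}
f(c_j,\epsilon_{j,s})\Big\|,
\end{equation}
where the $\sigma_{j,s}$ are independent uniform signs and the weights are held
fixed in the expectation. The weights are \emph{balanced} if they all equal
$1/(NT)$. In that case $\neff=NT$, and $\Rad_w$ is the quantity denoted
$\Rad_{NT}$ in their Appendix~E.8. Their alignment term is
\[
\Dal=BN\sqrt{\frac{\log(2N/\delta)}{2KT}} .
\]

\subsection{A Warm-up Case: A Single Bucket}
Suppose that $N=1$. The cell $I_{1,s}$ then contains the $s$-th request of
every account. Its $K$ responses may differ, but their total contribution
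\[
X_s=\frac1n\sum_{m\in I_{1,s}}f(q_m,\epsilon_{1,s})
\]
depends on queries and noise that no other cell uses. Thus $L=X_1+\dots+X_T$ is
a sum of $T$ independent functions with values in $[0,B/T]$, and its mean is
exactly $\cE$. This is the setting of the classical Rademacher bound, however
wide the bucket may be.

\subsection{The Generalization Bound for Conditional Generation}
With several buckets the cells are random, but they depend only on the labels.
Conditioning on the labels restores the independence of the warm-up case. The
only new error is the difference between the observed and true bucket
frequencies.

\begin{theorem}[Generalization Bound for \LADS{}]\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $\delta\in(0,1)$. With
probability at least $1-2\delta$,
\begin{equation}\label{eq:weighted}
\|L-\cE\|\le 2\Rad_w+B\sqrt{\frac{\log(1/\delta)}{2\neff}}
+2L_\ell(1+L_G)R+\frac{\Dal}{\sqrt N}.
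\end{equation}
In particular, on the same event, if the weights are balanced then
\begin{equation}\label{eq:balanced}
\|L-\cE\|\le 2\Rad_{NT}+B\sqrt{\frac{\log(1/\delta)}{2NT}}
+2L_\ell(1+L_G)R+\Dal .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Inequality~\eqref{eq:balanced} is
Theorem~2 of \citet{diao2026}. Their displayed statement does not list i.i.d.\
queries or balance, but their proof imposes both, in Appendices~E.6 and~E.8.
As we do, they obtain \eqref{eq:balanced} by substituting balanced weights into
a weighted bound. Appendix~\ref{app:examples} shows that \eqref{eq:balanced} is
false in general if balance is omitted, or if the probability is conditioned on
balance.

Balance is restrictive. It puts $K$ requests in the cells with $s=T$, so every
account must stay in a single bucket. Inequality~\eqref{eq:weighted} has no
such restriction.

\medskip\noindent\textbf{Removing the Lipschitz assumptions.}
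Define $\Rad^{\mathrm{task}}_w$ as in \eqref{eq:defs}, but replace $c_j$ in
each summand by a fresh query from $P_j$ and average over these queries too.

\begin{corollary}[Bound without Centers]\label{cor:free}
In the setting of Section~\ref{sec:setup} without the Lipschitz assumptions,
with probability at least $1-2\delta$,
\[
\|L-\cE\|\le 2\Rad^{\mathrm{task}}_w
+B\sqrt{\frac{\log(1/\delta)}{2\neff}}+\frac{\Dal}{\sqrt N}.
\]
\end{corollary}

\noindent\textbf{Imperfect bucket assignments.}
The most general bound of Diao et al., in their Appendix~E.7, allows some
queries to miss their centers. Let $h$ be a fixed map into $[p]$, $p\ge N$,
with $h(c_j)=j$ for $j\le N$. (They also require distinct centers to receive
distinct seeds.) Call $q$ \emph{good} if $h(q)\le N$ and $q$ is within $R$ of
$c_{h(q)}$, and \emph{bad} otherwise. Let $\rho$ and $\hat\rho$ be the
population and sample fractions of bad queries. The same proof recovers their
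bound.

\begin{corollary}[Bound with Bad Queries]\label{cor:bad}
Allow bad queries in the setting of Section~\ref{sec:setup}, and let $w_{j,s}$
count only good requests. With probability at least $1-2\delta$,
inequality~\eqref{eq:weighted} holds with $B(\rho+\hat\rho)$ added on the
right.
\end{corollary}

\noindent\textbf{The i.i.d.\ Rademacher complexity.}
From the main text of Diao et al.\ alone, one might instead take $\Rad_{NT}$
to mean
$\Rad^{\mathrm{iid}}_{NT}=\E\|\frac1{NT}\sum_{i=1}^{NT}\sigma_if(q_i,\epsilon_i)\|$,
with i.i.d.\ pairs $(q_i,\epsilon_i)$. The balanced statement holds with this
meaning as well, even without its last two terms.

\begin{proposition}[Balanced Bound with I.I.D.\ Complexity]\label{prop:iid}
In the setting of Section~\ref{sec:setup} without the Lipschitz assumptions,
\[
\Pr\Big(\text{the weights are balanced and }
\|L-\cE\|>2\Rad^{\mathrm{iid}}_{NT}
+B\sqrt{\tfrac{\log(1/\delta)}{2NT}}\Big)\le\delta .
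\]
\end{proposition}

These three statements are proved in Appendix~\ref{app:ext}.
Theorem~\ref{thm:main} does not depend on them.

\section{Conclusion and Future Work}
For i.i.d.\ queries, the \LADS{} data split into independent blocks once the
bucket labels are known. This reduces the generalization bound to the classical
Rademacher argument and an estimate of bucket frequencies. Like the original
theorem, ours is an upper bound on the gap and does not by itself force a
student to perform poorly. Lower bounds on student risk, and bounds for
adaptively chosen queries, are natural next questions.

\begin{thebibliography}{99}
\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk
bounds and structural results. \emph{JMLR}, 3:463--482, 2002.

\bibitem[Diao et~al.(2026)]{diao2026}
Z.~Diao, J.~Gai, X.~Ai, Z.~Zhang, Z.~He, and D.~He. Lossless anti-distillation
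sampling. arXiv:2605.18829, 2026.

\bibitem[Ghazi et~al.(2026)]{ghazi2026}
B.~Ghazi, P.~Manurangsi, and T.~Steinke. Is preventing model distillation
possible? A theoretical perspective. arXiv:2612.45912. To appear at ICLR 2027.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{JASA}, 58:13--30, 1963.

\bibitem[Janson(2004)]{janson2004}
S.~Janson. Large deviations for sums of partly dependent random variables.
\emph{Random Structures \& Algorithms}, 24:234--248, 2004.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Savani et~al.(2025)]{savani2025}
Y.~Savani, A.~Trockman, Z.~Feng, Y.~E. Xu, A.~Schwarzschild, A.~Robey,
M.~Finzi, and J.~Z. Kolter. Antidistillation sampling. In \emph{NeurIPS}, 2025.

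\bibitem[Usunier et~al.(2005)]{usunier2005}
N.~Usunier, M.-R. Amini, and P.~Gallinari. Generalization error bounds for
classifiers trained with interdependent data. In \emph{NeurIPS}, 2005.

\bibitem[van~der Vaart and Wellner(1996)]{vdv1996}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical
Processes}. Springer, 1996.

\bibitem[Xu and Mannor(2012)]{xu2012}
H.~Xu and S.~Mannor. Robustness and generalization. \emph{Machine Learning},
86:391--423, 2012. arXiv:1005.2243.

\bibitem[Zhang and Amini(2022)]{zhang2022}
R.-R. Zhang and M.-R. Amini. Generalization bounds for learning under
graph-dependence: A survey. arXiv:2203.13534, 2022.

\bibitem[Zhang et~al.(2019)]{zhang2019}
R.-R. Zhang, X.~Liu, Y.~Wang, and L.~Wang. McDiarmid-type inequalities for
graph-dependent variables and stability bounds. In \emph{NeurIPS}, 2019.
arXiv:1909.02330.
\end{thebibliography}

\appendix

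\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the inequality of \citet{mcdiarmid1989}. Let $\Phi$ be a function of
independent variables that changes by at most $b_i$ when the $i$-th variable
changes, and let $v=\sum_ib_i^2$. Then, for $\lambda,u>0$,
\begin{equation}\label{eq:mcd}
\E e^{\lambda(\Phi-\E\Phi)}\le e^{\lambda^2v/8}
\qquad\text{and}\qquad
\Pr(\Phi>\E\Phi+u)\le e^{-2u^2/v}.
\end{equation}
Write $\E_J$ for expectation given the labels $J=(J_1,\dots,J_n)$, and split
the empirical risk by cell:
\[
L=\sum_{j,s}X_{j,s},\qquad
X_{j,s}=\frac1n\sum_{m\in I_{j,s}}f(q_m,\epsilon_{j,s}).
\]

\noindent\textbf{Step 1: The cells are independent.}
Given $J$, the cells are fixed and the queries are independent, with
$q_m\sim P_{J_m}$. Distinct cells share neither a query nor a noise. Hence the
$X_{j,s}$ are conditionally independent, with values in $[0,Bw_{j,s}]$.
Changing one of them changes $\|L-\E_JL\|$ by at most $Bw_{j,s}$. By
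\eqref{eq:mcd}, with conditional probability at least $1-\delta$,
\begin{equation}\label{eq:one}
\|L-\E_JL\|\le\E_J\|L-\E_JL\|+B\sqrt{\frac{\log(1/\delta)}{2\neff}} .
\end{equation}

\noindent\textbf{Step 2: One sign per cell.}
Given $J$, let $(X'_{j,s})$ be an independent copy of $(X_{j,s})$. Swapping
$X_{j,s}$ and $X'_{j,s}$ in any set of cells preserves their joint law. So
Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:sym}
\E_J\|L-\E_JL\|
\le\E_J\Big\|\sum_{j,s}(X_{j,s}-X'_{j,s})\Big\|
=\E_J\Big\|\sum_{j,s}\sigma_{j,s}(X_{j,s}-X'_{j,s})\Big\|
\le2\,\E_J\Big\|\sum_{j,s}\sigma_{j,s}X_{j,s}\Big\|.
\end{equation}
By \eqref{eq:lip}, $X_{j,s}$ is within $w_{j,s}L_\ell(1+L_G)R$ of
$w_{j,s}f(c_j,\epsilon_{j,s})$. The weights sum to one, so
\begin{equation}\label{eq:two}
\E_J\Big\|\sum_{j,s}\sigma_{j,s}X_{j,s}\Big\|\le\Rad_w+L_\ell(1+L_G)R .
\end{equation}

\noindent\textbf{Step 3: The bucket frequencies.}
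Let $\hat\mu_j$ be the fraction of labels equal to $j$, and let
$\cE_j=\E_{q\sim P_j,\,\epsilon}f(q,\epsilon)$. Then
$\E_JL-\cE=\sum_j(\hat\mu_j-\mu_j)\cE_j$. The coefficients sum to zero and
$0\le\cE_j\le B$, so
\[
\|\E_JL-\cE\|\le B\max_{A\subseteq[N]}\sum_{j\in A}(\hat\mu_j-\mu_j).
\]
For each $A$, the sum is a centered average of $n$ independent indicators. By
\eqref{eq:mcd}, it exceeds $u=\sqrt{N\log(2N/\delta)/(2n)}$ with probability at
most $(\delta/(2N))^N\le2^{-N}\delta$. Thus, with probability at least
$1-\delta$,
\begin{equation}\label{eq:three}
\|\E_JL-\cE\|\le Bu=\Dal/\sqrt N .
\end{equation}

With probability at least $1-2\delta$, both \eqref{eq:one} and
\eqref{eq:three} hold. Adding them and inserting \eqref{eq:sym} and
\eqref{eq:two} gives \eqref{eq:weighted}. Setting $w_{j,s}=1/(NT)$ gives
\eqref{eq:balanced}. \qed

\section{Proofs of the Additional Bounds}\label{app:ext}

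\subsection{Proof of Corollary~\ref{cor:free}}
Only \eqref{eq:two} used the Lipschitz assumptions. Given $J$, select one
request $m(j,s)$ from each nonempty cell. The sum
$\sum\sigma_{j,s}X_{j,s}$ is the average, over all such selections, of
$\sum\sigma_{j,s}w_{j,s}f(q_{m(j,s)},\epsilon_{j,s})$. For each selection, this
last sum has conditional expected norm $\Rad_w^{\mathrm{task}}$. By the
triangle inequality, $\Rad_w^{\mathrm{task}}$ can therefore replace the right
side of \eqref{eq:two}. \qed

\subsection{Proof of Corollary~\ref{cor:bad}}
Set $f$ to zero on bad queries. This moves $L$ by at most $B\hat\rho$ and $\cE$
by at most $B\rho$. Let each label record both the bucket and whether the query
is good, so that the labels still determine every seed. Let $I_{j,s}$, $P_j$,
$\mu_j$ and $\hat\mu_j$ refer to good queries only. Steps~1 and~2 apply, since
the weights sum to at most one. (If all weights vanish, both steps are trivial,
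with $\neff=\infty$.) In Step~3 the bad queries form one more class, whose risk
is zero. The empty and full sets of classes contribute nothing, so the union
bound has $2^{N+1}-2\le(2N)^N$ terms, and its total is at most
$\delta^N\le\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:iid}}
Let $\mathcal B$ be the event of balance. We may assume $\Pr(\mathcal B)>0$,
so $a=K/N$ is an integer. Let $\Psi=\|L^{\mathrm{iid}}-\cE\|$, where
$L^{\mathrm{iid}}$ is the empirical risk of $NT$ i.i.d.\ pairs $(q,\epsilon)$.
Let $S$ be the event that this sample has exactly $T$ queries in each bucket.

Given balanced labels, every cell has $a$ requests. Taking the $i$-th request
of each cell, for $i=1,\dots,a$, writes $L$ as an average of $a$ risks. Each
has the law of $L^{\mathrm{iid}}$ given $S$. By convexity, for $\lambda>0$,
\[
\E\big[e^{\lambda\|L-\cE\|}\mid\mathcal B\big]
\le\E\big[e^{\lambda\Psi}\mid S\big].
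\]
Next, let $p_t=\frac{(Nt)!}{(t!)^N}\prod_j\mu_j^t$ be the probability that $Nt$
queries split equally among the buckets. The AM--GM inequality gives
$p_{t+1}/p_t\le N^N\prod_j\mu_j\le1$. Hence
$\Pr(\mathcal B)\le p_{aT}\le p_T=\Pr(S)$, and
\[
\E\big[\mathbf 1_{\mathcal B}\,e^{\lambda\|L-\cE\|}\big]
\le\E e^{\lambda\Psi}
\le\exp\Big(2\lambda\Rad^{\mathrm{iid}}_{NT}+\frac{\lambda^2B^2}{8NT}\Big).
\]
The last step uses \eqref{eq:mcd} and $\E\Psi\le2\Rad^{\mathrm{iid}}_{NT}$,
which follows as in \eqref{eq:sym}. Markov's inequality with
$\lambda=\sqrt{8NT\log(1/\delta)}/B$ finishes the proof. \qed

\section{The Role of Balance}\label{app:examples}
In both examples below, the query space is $[N]$ with the discrete metric, and
each query is its own bucket and center, so $R=0$. The teacher returns its
noise, which is a fair bit. There is a single student, and $B=1$. The
Cauchy--Schwarz inequality bounds both $\Rad_{NT}$ and
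$\Rad^{\mathrm{iid}}_{NT}$ by $1/\sqrt{NT}$.

\medskip\noindent\textbf{Balance cannot be omitted.}
Take uniform queries, $\ell(\theta;q,x)=x$, $N=T=1024$ and $\delta=1/16$. For
large $K$, the right side of \eqref{eq:balanced} is at most
$(2+\sqrt{2\log2})/N+\Dal<1/256$.

The sum $\sum_jw_{j,1}$ is the average over accounts of the number of buckets
visited, divided by $T$. Its mean is $1-(1-1/N)^N>1/2$. With probability
tending to one as $K\to\infty$, it therefore exceeds $1/2$, and then
$\sum_{j,s}w_{j,s}^2\ge1/(4N)$. For such labels, the gap
$D=L-\cE=\sum_{j,s}w_{j,s}(\epsilon_{j,s}-\frac12)$ satisfies
\[
\E_JD^2\ge\frac1{16N},\qquad \E_JD^4\le3(\E_JD^2)^2 .
\]
The Paley--Zygmund inequality states that
$\Pr(Y\ge\E Y/4)\ge\frac9{16}(\E Y)^2/\E Y^2$ for $Y\ge0$. Applied to $D^2$,
it gives $|D|\ge1/(8\sqrt N)=1/256$ with conditional probability at least
$3/16$. Since $3/16>2\delta$, inequality~\eqref{eq:balanced} fails with
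probability greater than $2\delta$ for large $K$.

\medskip\noindent\textbf{Conditioning on balance.}
Take $N=2$, $\mu=(1/4,3/4)$, $K$ even, and
$\ell(\theta;q,x)=\mathbf 1\{q=1\}$. Every balanced sample has gap $1/4$,
while the right side of \eqref{eq:balanced} tends to zero as $T\to\infty$. So
\eqref{eq:balanced} need not hold conditionally on balance.

If all buckets have mass $1/N$, however, the conditional statement is true
throughout the setting of Section~\ref{sec:setup}. Balanced labels then give
$\E_JL=\cE$. Steps~1 and~2 alone prove \eqref{eq:balanced}, without $\Dal$,
with conditional probability at least $1-\delta$.

\end{document}
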